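# The Best Threshold Index for Collapsing Bandits Loses a Factor of √(2 ln N)

Claude

*Autonomous unpublished manuscript*

## Abstract

Collapsing Bandits, introduced by Mate, Killian, Xu, Perrault and Tambe, model a health worker who learns a patient's state only by intervening. They are usually solved by giving each arm an index that is monotone in its belief, which we call a *threshold index*. We determine how well this approach can work, measured by long-run intervention benefit relative to the optimal policy. (i) The Whittle index has no approximation guarantee, even with two arms. (ii) No threshold index has a constant guarantee. With $N$ arms and one pull per round, each one loses a factor of at least $\sqrt{\ln N}$ for all large $N$, and at least $(1-o(1))\sqrt{2\ln N}$ for infinitely many $N$. (iii) This bound is tight, including its constant. A new closed-form threshold index loses at most $(1+o(1))\sqrt{2\ln N}$ with one pull per round, and $O(\sqrt{\log N})$ with any budget, on every Collapsing Bandit.

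## 1 Introduction

**Motivation.** A health worker can call $k$ of her $N$ patients each day. A call shows whether the patient is taking their medication and makes it more likely that they will take it tomorrow. Mate et al. [1] formalized this task as a *Collapsing Bandit*. They gave conditions under which threshold policies are optimal for a single patient, and used these policies to compute the Whittle index quickly. The resulting method scores each patient separately and calls those with the highest scores. In their experiments, it recovers most of the attainable *intervention benefit*, that is, the gain over calling nobody.

We ask what such a method can guarantee, and whether a better score would guarantee more. The obstacle comes from the two kinds of arms identified in [1]. Some patients gain most from a call after a lapse. Others gain most while they are still adhering, and may need a call every day to keep doing so. Interrupting a patient of the second kind can undo a long investment. Never interrupting them can shut out the rest of the cohort. The right choice depends on the total value of the rest of the cohort, which a score for one patient cannot see.

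The scores do communicate through the schedule, since a patient is first called only when everyone else scores lower. We show that this reveals the value of the cohort only up to a logarithmic factor. Balancing the two possible mistakes gives the square root.

Our contributions are (i) a two-arm instance on which the Whittle index is arbitrarily bad, (ii) a lower bound for every threshold index, and (iii) an index that matches this bound, including its leading constant.

## 2 Restless Multi-Armed Bandits

An instance consists of $N$ numbered, independent arms, an initial belief for each, and a budget $k\le N$. A policy pulls $k$ arms per round, based on past observations. Arm $i$ has a latent state $s_t(i)\in\{0,1\}$, which is also its reward. Let $\pi_i$ be its long-run mean state if it is never pulled. The *intervention benefit* of a policy is

$$B=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^N\big(\mathbb E\,s_t(i)-\pi_i\big).$$

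Let $\mathrm{OPT}$ be the supremum over policies of the corresponding $\limsup$. The experiments in [1] report benefit as a percentage of an oracle's benefit. That normalization cancels in $\mathrm{OPT}/B$.

**Related work.** Whittle [2] introduced his index, and Weber and Weiss [3] proved asymptotic optimality under a global attraction condition. Liu and Zhao [4] treat two-state arms whose transitions do not depend on the action. Recent extensions of [1] study threshold structure on larger state spaces [5, 6].

The closest guarantees are due to Guha, Munagala and Shi [7]. For action-independent two-state arms, they obtain a $(2+\epsilon)$-approximation using a multiplier computed from the whole instance, and they show a constant gap for index policies. They also show that the Whittle index can be arbitrarily bad for non-preemptive machine repair. We borrow their ideas of replaying an arm after a favorable observation and crediting a pull according to the previous observation.

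Ghosh et al. [8] give indexable instances where the Whittle index is arbitrarily bad for *discounted* reward, because a short-lived arm displaces one that drops out when neglected. Our fragile arm is a recurrent two-state relative of the latter. Ortner et al. [9] show that every index policy is suboptimal on some restless Markov bandit by comparing instances that share arms, as we also do. Raman et al. [10] bound the performance of index policies under non-separable rewards. Our lower bound holds for additive average reward within the model of [1], and it has a matching index.

Our benchmark adapts the concave relaxation for recharging bandits of Kleinberg and Immorlica [11]. Harmonic sums like ours are familiar from cup games [12].

## 3 Collapsing Bandits

An arm moves according to $P^a$ when pulled and $P^p$ otherwise. A pull reveals the state before the transition. The *belief* $b$ is the conditional probability of state 1. As in [1], all transition probabilities are positive, and so are the quantities

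$$\lambda=P^p_{1,1}-P^p_{0,1},\qquad \mu=P^a_{1,1}-P^a_{0,1},\qquad \delta_s=P^a_{s,1}-P^p_{s,1}\quad(s=0,1).$$

Thus $\pi=P^p_{0,1}/(1-\lambda)$. Terms written $O(1)$ may depend on the instance but not on the horizon.

**Lemma 1.** *Say that a pull in state $s$ earns $\delta_s/(1-\lambda)$. Under any policy, an arm's expected earnings in $T$ rounds equal $\sum_{t\le T}(\mathbb E s_t-\pi)+O(1)$.*

**Belief chains.** Call the state with the larger $\delta_s$ *responsive*, choosing state 0 in a tie. A pull is a *hit* if it finds this state and a *miss* otherwise. A hit earns $M=\max_s\delta_s/(1-\lambda)$ and a miss earns $r=\min_s\delta_s/(1-\lambda)$.

Let $x\in\{b,1-b\}$ be the probability of the responsive state, and $x^*$ its passive stationary value. A passive round maps $x$ to $\tau(x)=x^*+\lambda(x-x^*)$. Let $\ell$ and $h=\ell+\mu$ be the values of $x$ one round after a miss and a hit.

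The *age* of an arm is the number of rounds since its last pull, or $\infty$ if there was none. At age $u$, the value of $x$ is $x_u=\tau^{u-1}(\ell)$ after a miss and $x_u+\mu\lambda^{u-1}$ after a hit. Define

$$V(0)=0,\qquad V(u)=r+\frac{M-r}{1-\mu}\max\{x_u,\ell\}\quad(u\ge1),$$

and interpolate linearly. An arm is *rising* if $\ell<x^*$ and *flat* otherwise. For a flat arm, $V$ is constant on $[1,\infty)$.

**Lemma 2.** *The function $V$ is concave and nondecreasing, and $V(1)\le M$. For every instance, there are $p_i\in[0,1]$ summing to $k$ such that*

$$\mathrm{OPT}\le\Phi:=\sum_i g_i,\qquad\text{where } g_i=p_ic_i,\quad c_i=\min\{V_i(1/p_i),M_i\},$$

*and $c_i=0$ if $p_i=0$. Moreover, $V_i(u)\ge\min\{ug_i,c_i\}$ for all $u$.*

Complete proofs of all statements are in the appendices.

## 4 Collapsing Bandits: Threshold Indices and Their Limits

**Definition 1 (Threshold index).** An *index* is an extended-real function $w(P,b)$ of one arm's transition matrices and belief. Its policy pulls the $k$ arms of largest index, with ties going to the lower-numbered arm. It is a *threshold index* if $b\mapsto w(P,b)$ is monotone for each $P$, in a direction that may depend on $P$.

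Comparing a threshold index with any cutoff gives a forward or reverse threshold policy of the kind studied in [1]. Their Myopic score is a threshold index. So is the Whittle index on indexable arms whose optimal policies are thresholds of one type. Like these examples, an index cannot depend on $N$ or on the other arms. We do not require continuity or computability.

**Definition 2 (Worst-case ratio).** $R_w(N)$ is the supremum of $\mathrm{OPT}/B$ for the policy of $w$, over instances with $k=1$ and at most $N$ arms.

**Two types of arms.** Our negative results use two families, with $q\in(0,1)$, $H\ge2$ and $\alpha\in(0,1/2]$.

| Arm | $P^p_{0,1}$ | $P^p_{1,1}$ | $P^a_{0,1}$ | $P^a_{1,1}$ |
|---|---|---|---|---|
| Slow, $S(q,H)$ | $(1-q)/H$ | $1-q/H$ | $1-q$ | $1-q/(2H)$ |
| Fragile, $F(\alpha)$ | $\alpha/3$ | $2\alpha/3$ | $\alpha$ | $1-\alpha^2$ |

Both satisfy the constraints of Section 3. For large $H$, a slow arm yields benefit close to $q$ from infrequent pulls. For small $\alpha$, a fragile arm yields benefit close to 1 if it is always pulled, but needs about $1/\alpha$ pulls to recover from one interruption. In all our constructions, every arm starts at its passive stationary belief.

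Let $W_\beta(b)$ be the Whittle index at discount $\beta$, the infimum of the subsidies at which the passive action is optimal at $b$.

**Theorem 1.** *For every $C$, there are $\beta_0<1$ and an instance with $N=2$, $k=1$ on which the policy of $W_\beta$ has $\mathrm{OPT}/B>C$ for all $\beta\in[\beta_0,1)$. The same holds for any limit of $W_\beta$ as $\beta\to1$.*

*Proof sketch.* The fragile arm's index is at most 1. A slow arm of tiny total value reaches index 2 after a delay that does not depend on $\alpha$. It therefore keeps interrupting the fragile arm. ∎

Raising the index of the fragile arm repairs this instance. Our main result limits every such repair.

**Theorem 2.** *Every threshold index $w$ satisfies $R_w(N)\ge\sqrt{\ln N}$ for all sufficiently large $N$, and*

$$\limsup_{N\to\infty}\frac{R_w(N)}{\sqrt{2\ln N}}\ge1 .$$

*Proof sketch.* Take one fragile arm and $n$ slow arms, with $q_i\approx1/(iR_w(i+1))$ and rapidly increasing $H_i$. Good performance on other instances forces three properties. Slow arm $i$ yields to the fragile arm for $i$ rounds after being seen in state 1. After a long wait, the slow arms rank in the order $n,\dots,1$. An adhering fragile arm is almost never interrupted.

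A suitable sequence of observations then makes the policy pull $n,\dots,1$ in succession, and the fragile arm next. This opportunity recurs, so the fragile arm takes almost all pulls. The policy obtains at most about 1, while round robin obtains about $\sum_iq_i$. Hence $R_w(n+1)\ge\sum_{i\le n}1/(iR_w(i+1))$. ∎

**A matching index in closed form.** Let $\gamma(u)=\sqrt{1+2\ln u}$. For a rising arm, let $u(x)=1$ if $x<\ell$, let $u(x)=\infty$ if $x\ge x^*$, and otherwise let

$$u(x)=\max\{u:x_u\le x\}=1+\Big\lfloor\log_\lambda\frac{x^*-x}{x^*-\ell}\Big\rfloor .$$

Define $w^\star$ by the first applicable line:

$$w^\star=\begin{cases}\infty&\text{if }x\ge h>x^*,\\ \min\{\gamma(u(x))\,V(u(x)),\,M\}&\text{if the arm is rising},\\ 5V(1)&\text{if }x\ge\ell>x^*,\\ V(1)&\text{otherwise}.\end{cases}$$

The second line equals $M$ when $u(x)=\infty$. Since $w^\star$ is nondecreasing in $x$, it is a threshold index.

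**Theorem 3.** *The index $w^\star$ satisfies $R_{w^\star}(N)\le(1+o(1))\sqrt{2\ln N}$. For every budget $k$ and all initial beliefs, its policy satisfies $\mathrm{OPT}/B\le160\sqrt{1+2\ln(4N)}$.*

*Proof sketch.* For $k=1$, ages are distinct and $\sum_{u\le N}1/(u\gamma(u))\le\gamma(N)$. Some arm therefore always has index at least about $\Phi/\gamma(N)$, and no arm with smaller $M$ can take over the budget. A pull at index at least about $\Phi$ is worth at least about $\Phi/\gamma(N)$. When all indices are lower, the valuable arms are being pulled often enough. ∎

Theorems 2 and 3 together give

$$\min_{\text{threshold indices }w}\ \limsup_{N\to\infty}\frac{R_w(N)}{\sqrt{\ln N}}=\sqrt2 .$$

## 5 Conclusion

Replacing the Whittle index improves the worst-case ratio for Collapsing Bandits from infinity to about $\sqrt{2\ln N}$, and no threshold index has a better asymptotic guarantee. The hard instances involve very long time scales, so they are consistent with the experiments in [1]. The lower bound uses $k=1$ and monotonicity in the belief. We leave open the best ratio for large budgets and for non-monotone indices.

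## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Let $a_t$ indicate a pull. Then $\mathbb Es_{t+1}-\pi=\lambda(\mathbb Es_t-\pi)+\mathbb E[a_t\delta_{s_t}]$. Sum over $t\le T$ and divide by $1-\lambda$. ∎

**Lemma 2.** Since $\ell\le1-\mu$, we have $V(1)\le M$. Concavity and monotonicity are clear for flat arms. For rising arms, the increments of $V$ from $u=1$ onward are positive and decreasing. It remains to check that $V(2)-V(1)\le V(1)$. We use $x_2-x_1\le\tau(0)$.

- If state 1 is responsive, then $\tau(0)=P^p_{0,1}<\ell$, which suffices.
- If state 0 is responsive, then $\tau(0)=\ell+\delta_1$. Here $M-r=(\lambda-\mu)/(1-\lambda)$, so $(M-r)\delta_1/(1-\mu)\le\delta_1/(1-\lambda)=r$, which again suffices.

Fix a policy, an arm and a horizon $T$. Let $pT$ be the expected number of pulls and $Y$ the expected number of hits. The expected earnings are $rpT+(M-r)Y\le MpT$. Summing hit probabilities over all pulls but the first, with $u$ the age at each pull, gives

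$$Y\le\mathbb E\sum x_u+\mu Y+1.$$

So the expected earnings are also at most $\mathbb E\sum V(u)+O(1)$. These ages sum to at most $T$, so by concavity this is at most $pT\,V(1/p)+O(1)$.

The function $p\min\{V(1/p),M\}$ extends continuously to $p=0$. Maximizing the sum of these functions subject to $\sum p_i=k$ gives $\Phi$. Finally, $V_i(u)\ge c_i$ for $u\ge1/p_i$, and concavity gives $V_i(u)\ge up_iV_i(1/p_i)\ge ug_i$ for smaller $u$. ∎

## Appendix B. The Two Arms and the Proof of Theorem 1

**Slow arms.** Here $\lambda=1-1/H$. The *stage* of a slow arm is its age if its last observation was 1, and $\infty$ otherwise. At stage $u$, the probability of state 0 is

$$z_u=q-\Big(q-\frac q{2H}\Big)\lambda^{u-1},\qquad z_\infty=q.$$

A threshold index is therefore monotone in the stage, and we write it as $w_S(u)$. Since $k=1$, the finite stages of different arms are distinct. Among any $n$ slow arms, one has stage at least $n$.

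**(S1)** The arm's benefit is at most $q$, and each pull earns at most $H$.

**(S2)** If the arm is pulled every $n$ rounds, its benefit is at least $q\big(1-\frac n{(1-q)H}\big)$. Indeed, a pull maps the unconditional probability $z$ of state 0 to at most $qz+q/H$, and a passive round adds at most $q/H$. Hence $\bar z=\limsup z$ satisfies $\bar z\le q\bar z+nq/H$.

**(S3)** If the arm is pulled only at stages above $d$, its pull frequency is at most $1/((1-q)d)$. Indeed, each pull shows 1 with probability at least $1-q$, and the next pull is then more than $d$ rounds later.

**Fragile arms.** Put $\bar b=1-\alpha^2$, and call the arm *engaged* when its belief is $\bar b$. This happens exactly when it was pulled and seen in state 1 in the previous round. At other times its belief lies in $[\pi_F,\alpha]$, where $\pi_F\ge\alpha/3$. A *run* is a maximal interval of engaged rounds.

**(F1)** Each pull earns less than 1. Always pulling the arm gives benefit $1/(1+\alpha)-\pi_F$, which tends to 1 as $\alpha\to0$.

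**(F2)** Consider the instance with a slow arm $S$ numbered first and $F(\alpha)$ second. If $w_S(u)\ge w_F(\bar b)$ for all $u\ge d$, including $\infty$, then $B\le q+\alpha(d+1)$. Indeed, runs start with frequency at most $\alpha$. Each lasts at most $d$ rounds, because by then the slow arm is pulled. Outside runs, the belief is at most $\alpha$.

**Proof of Theorem 1.** Sum the recursion of Lemma 1 with discounting. Up to a term independent of the policy, the single-arm problem with subsidy $m$ pays $\beta\delta_s/(1-\beta\lambda)-m$ for a pull in state $s$, and 0 for a passive round. By (F1), never pulling a fragile arm is optimal at $m=1$. Its index is therefore at most 1.

Fix $q$, and choose $H$ so that $n=\lfloor(1-q)H/2\rfloor\ge8/q$. For $S(q,H)$, write beliefs as the probability $z$ of state 0, with passive update $\tau(z)=z+(q-z)/H$. Let $J(z)$ be the optimal value. The value of pulling first is

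$$A(z)=\frac{\beta(z\delta_0+(1-z)\delta_1)}{1-\beta\lambda}-m+\beta\big(zJ(q)+(1-z)J(z_1)\big).$$

This is affine, with some slope $\sigma$. Since $J(z)=\max\{0,\sup_{j\ge0}\beta^jA(\tau^jz)\}$, the function $J$ is $|\sigma|$-Lipschitz. Hence $|\sigma|\le H+q|\sigma|$, so $|\sigma|\le H/(1-q)$.

By (S2), pulling every $n$ rounds has average payoff at least $q/4$ at $m=2$. The discounted value of this policy is affine in $z$ and decreasing in $m$. By Abel summation, there is $\beta_0<1$ such that

$$(1-\beta)A(z)\ge q/8\qquad\text{for all }z,\ \ m\le2,\ \ \beta\in[\beta_0,1).$$

Choose $d$ with $(q-z_d)/(1-q)\le q/8$. For $z\in[z_d,q]$ and $j\ge1$,

$$\beta^jA(\tau^jz)\le\beta^j\Big(A(z)+j|\sigma|\frac{q-z}H\Big)\le\beta^j\big(1+j(1-\beta)\big)A(z)\le\beta(2-\beta)A(z).$$

Since $A(z)>0$ and $\beta(2-\beta)<1$, pulling is strictly optimal for every $m\le2$. So $W_\beta\ge2$ at all stages from $d$ on.

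Both index bounds pass to limits in $\beta$, and $d$ does not depend on $\alpha$. By (F1) and (F2), the ratio is at least $1/q-o(1)$ as $\alpha\to0$. Take $q<1/C$. ∎

## Appendix C. Proof of Theorem 2

Write $R=R_w$, which is nondecreasing and at least 1. Call an integer $D$ *good* if $R(D)\le\ln D$. If only finitely many integers are good, the theorem holds. So assume there are infinitely many. In particular, $R$ is finite everywhere.

**Lemma 3.** *Fix $q'\in(0,1)$ and $0<a<a'<a''<1$. For all sufficiently large good $D$, the arm $S'=S(q',D^{a'})$ has these properties.*

1. *Its index is nondecreasing in the stage.*
2. *If $S=S(q,H)$ has $H\le D^a$ and an index nondecreasing in the stage, then $w_{S'}(\lceil D^{a''}\rceil)>w_S(\lfloor D/2\rfloor)$.*

*Proof.* Take $n'=\lfloor(1-q')D^{a'}/2\rfloor$ copies of $S'$. By (S2), round robin on them has benefit at least $n'q'/2=\Omega(D^{a'})$.

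If the index were nonincreasing in the stage, only the first copy would ever be pulled, since the others would stay at stage $\infty$. Then $B\le1$, contradicting $R(D)\le\ln D$. This proves part 1.

For part 2, add $\lfloor D/2\rfloor$ copies of $S$, numbered first. There are at most $D$ arms, and some copy of $S$ always has stage at least $\lfloor D/2\rfloor$. If the inequality fails, copies of $S'$ are pulled only at stages above $\lceil D^{a''}\rceil$. By (S1) and (S3), $B\le D^a+D^{2a'-a''}$. The ratio then grows as a positive power of $D$, again a contradiction. ∎

Fix $n\ge1$ and $\eta\in(0,1)$, and set

$$q_i=\frac{1-\eta}{i\,R(i+1)}\qquad(1\le i\le n).$$

**Step 1: ordering the slow arms.** For a good $D$, put

$$H_i=D^{i/(2n)},\qquad d=\lceil D^{2/3}\rceil,\qquad L=\lfloor D/2\rfloor,\qquad K=n(2d+n).$$

Let $w_i$ be the index of $S_i=S(q_i,H_i)$. By Lemma 3, for large good $D$, every $w_i$ is nondecreasing and

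$$w_i(d)>w_{i-1}(L)\qquad(2\le i\le n).\tag{1}$$

Take $D$ large enough that also $K\le L$ and, by (S2), round robin on $S_1,\dots,S_n$ has benefit at least $(1-\eta)\sum q_i$. These arms now remain fixed.

**Step 2: the fragile arm has high priority when engaged.** Let $D'$ tend to infinity through good integers. Put $\alpha=D'^{-1/2}$, $L'=\lfloor D'/2\rfloor$ and $F=F(\alpha)$. We claim that for large $D'$,

$$w_F(\bar b)>w_i(L')\qquad(1\le i\le n).\tag{2}$$

Let $q'=1/(2R(2))$, $S'=S(q',D'^{1/8})$ and $d'=\lceil D'^{1/4}\rceil$. By Lemma 3, $w_{S'}$ is nondecreasing and $w_{S'}(d')>w_i(L')$ for every $i$. If $w_{S'}(d')\ge w_F(\bar b)$, then (F1) and (F2) give a two-arm instance with ratio at least $2R(2)-o(1)$, since $\alpha d'\to0$. This is impossible, so (2) holds.

**Step 3: slow arm $i$ yields for $i$ rounds.** For large $D'$ and every reachable belief $b$ of $F$,

$$w_i(i)\le w_F(b).\tag{3}$$

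By monotonicity, it suffices to check $b=\bar b$ and $b=\pi_F$. The first case follows from (2). If $w_i(i)>w_F(\pi_F)$, consider $i$ copies of $S_i$ together with $F$. Some copy always has stage at least $i$, so $F$ is never pulled. Then $B\le iq_i=(1-\eta)/R(i+1)$, while $\mathrm{OPT}>1-\eta$ by (F1). This contradicts the definition of $R(i+1)$.

From now on, the instance is $F,S_1,\dots,S_n$, with $F$ numbered first. "Arm $i$" means $S_i$.

**Step 4: the fragile arm keeps being reached.** At any pull of a slow arm, each observation has probability at least $\xi=\min_i\min\{q_i/(2H_i),1-q_i\}$. We claim that from any reachable configuration, $F$ is pulled within $K$ rounds with probability at least $\xi^K$. Neither $K$ nor $\xi$ depends on $D'$.

Split the $K$ rounds into $n$ phases of length $2d+n$. Prescribe that a pull of arm $n$ in the first $2d-1$ rounds of a phase shows 0, and that all other pulls of slow arms show 1. The observations follow this prescription with probability at least $\xi^K$. Suppose that they do, and that $F$ is not pulled.

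Call a phase *spoiled* if some arm $i<n$ is pulled in it at a stage above $L$. After such a pull, that arm's stage stays at most $K\le L$. Each arm $i<n$ thus spoils at most one phase, so some phase is unspoiled. Number its rounds from 1. By (1), in this phase no arm $i$ is pulled while an arm $j>i$ has stage at least $d$.

In rounds $d+1,\dots,2d$, arm $n$ has stage at least $d$: either it has not yet been pulled in the phase, or its last observation was 0. It is therefore pulled in all these rounds. In round $2d$ it shows 1, and afterwards all other slow arms have stage at least $d$.

We show by induction that arm $n-j$ is pulled in round $2d+j$, for $0\le j<n$. Suppose this holds before round $2d+j$, where $1\le j\le n$. In that round, each arm $i>n-j$ has stage $j-(n-i)\le i$, so it loses to $F$ by (3). If $j<n$, arm $n-j$ still has stage at least $d$, so it is the only slow arm that can be pulled. If $j=n$, every slow arm loses to $F$. This contradiction proves the claim.

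**Step 5: the slow arms starve.** We show that their pull frequency tends to 0 as $D'\to\infty$.

If $w_F$ is nonincreasing in $b$, then by (2) slow arms are pulled only at stages above $L'$, and (S3) applies.

Suppose instead that $w_F$ is nondecreasing. A run ends either when $F$ is seen in state 0 or when a slow arm interrupts it. The first event has frequency at most $\alpha^2$. By (2), an interrupting arm has stage above $L'$. Its stage is finite, since otherwise it would also have beaten $F$ in the previous round, when $F$ was pulled. So interruptions by the same arm are more than $L'$ rounds apart. Runs therefore end, and start, with frequency at most $\alpha^2+n/L'$.

By Step 4, each non-engaged round is followed within $K$ rounds by the start of a run with probability at least $\xi^K\alpha/3$. Each start is counted in this way by at most $K$ rounds. The frequency of non-engaged rounds is thus at most

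$$\frac{3K}{\xi^K}\Big(\alpha+\frac n{\alpha L'}\Big)\longrightarrow0.$$

Every pull of a slow arm is followed by a non-engaged round, which proves the assertion.

**Conclusion.** By (S1), (F1) and Step 5, $B\le1+o(1)$ as $D'\to\infty$. By Step 1, $\mathrm{OPT}\ge(1-\eta)\sum q_i$. Letting $D'\to\infty$ and then $\eta\to0$ gives, for every $n$,

$$R(n+1)\ge\sum_{i=1}^n\frac1{i\,R(i+1)} .$$

Since $R$ is nondecreasing, $R(n+1)^2\ge\ln(n+1)$. If $R(N)\le c\sqrt{\ln N}$ for all large $N$, the sum is at least $(2/c-o(1))\sqrt{\ln n}$. Hence $c\ge\sqrt2$. ∎

## Appendix D. Proof of Theorem 3

Take $g_i$, $c_i$ and $\Phi$ from Lemma 2, so that $g_i\le c_i\le M_i$. We count expected earnings and expected numbers of rounds up to a horizon $T$, omitting $O(1)$ terms. The argument only needs $N$ to be an upper bound on the number of arms.

### D.1 Properties of the policy

Choose $t_0$ so that after $t_0$ or more passive rounds, from any belief, a rising arm has index $M$ and a flat arm has index $V(1)$. Discard the first $2t_0+2$ rounds. The following then hold.

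**(P1)** An arm has infinite index exactly when $h>x^*$ and it was hit in the previous round. There are at most $k$ such arms, so all are pulled. An arm that was passive in the previous round has index at most $M$.

The first statement holds from round $t_0+1$ on, because a pull leaves $x\le h$ and a passive round then gives $x<h$ when $h>x^*$. For the last statement, only arms with $\ell>x^*$ need checking. If such an arm was just passive, then either its last pull was a miss or it has been passive for $t_0$ rounds. In both cases its index is $V(1)$.

**(P2)** An arm with $g_i>0$ and age $u$ has index at least $\min\{\gamma(u)ug_i,c_i\}$. For rising arms this follows from $x\ge x_u$ and Lemma 2. For flat arms, $V(1)\ge c_i$. The choice of $t_0$ covers $u=\infty$.

**(P3)** If an arm with $\ell>x^*$ is pulled at index $V(1)$, it is pulled again in the next round. Indeed, its index becomes at least $5V(1)$. Each passive arm had index at most $V(1)$, and a passive round multiplies an index by at most 4. This is because $u(x)$ grows by at most 1, and both $\gamma$ and that arm's function $V$ at most double.

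Define the *credit* of a pull to be $M$ if the arm's previous pull was a hit, and $V(u)$ if it was a miss $u$ rounds ago. We ignore first pulls. A pull at age $u$ has credit at least $\min\{ug_i,c_i\}$.

**Lemma 4.** *An arm's earnings are at least each of the following:*

1. *the total credit of its pulls that follow hits;*
2. *the total credit of its pulls that follow misses, if $\ell\le x^*$;*
3. *one quarter of its total credit.*

*Proof.* Each hit earns $M$, which gives part 1.

A pull following a hit is made at $x\ge h$. It is immediate if $h>x^*$, and otherwise waiting does not decrease $x$. The expected number $Y$ of hits thus satisfies $(1-h)Y\ge\mathbb E\sum x_u-O(1)$, where the sum is over pulls following misses. Since $1-h\le1-\mu$, the earnings are at least

$$\mathbb E\sum\Big(r+\frac{M-r}{1-\mu}x_u\Big)-O(1).$$

If $\ell\le x^*$, each summand is the credit. This gives parts 2 and 3 for such arms.

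If $\ell>x^*$, the summand is the credit when $u=1$. Together with part 1, this shows that pulls at age 1 have total credit at most twice the earnings. Every other pull has index and credit $V(1)$. By (P3), it is followed by a pull at age 1 with at least as much credit. This gives part 3. ∎

Call a round *$y$-slack* if some pulled arm has index below $y$.

**Lemma 5.** *For $y>0$, total earnings are at least $\frac18\sum_{i:c_i\ge y}g_i$ times the number of $y$-slack rounds.*

*Proof.* Let $c_i\ge y$. By (P2), in a slack round arm $i$ is either pulled or has age below $c_i/g_i$. Consider a pull at age $u$, together with the $u-1$ rounds before it. These include at most $\min\{u,c_i/g_i+1\}\le2\min\{u,c_i/g_i\}$ slack rounds. The pull's credit is thus at least $g_i/2$ for each of them. Only $O(1)$ slack rounds precede the first pull or follow the last. Apply Lemma 4(3). ∎

**Lemma 6.** *Let $\theta>0$. In any round, the arms whose ages $u_i$ satisfy $\gamma(u_i)u_ig_i<\theta$ have $\sum g_i<k\theta\gamma(N)$.*

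*Proof.* At most $k$ arms share each finite age, and

$$\sum_{u=1}^N\frac1{u\gamma(u)}\le1+\int_1^N\frac{du}{u\gamma(u)}=\gamma(N).\qquad∎$$

### D.2 One pull per round

Fix $\eta\in(0,1/2)$, and let $N$ be large enough that $\Gamma=\gamma(N/\eta)\ge8/\eta^2$. Put $y=(1-\eta)\Phi$ and $\theta=y/\Gamma$. Then $5\theta<\eta\Phi$. Since $\sum p_i=1$,

$$\sum_{c_i\ge\eta\Phi}g_i\ge y,\qquad\sum_{c_i\ge y}g_i\ge\eta\Phi.\tag{4}$$

We first show that arms with $M<\theta$ receive $O(1)$ pulls. By (4), Lemma 6 and (P2), some arm has index at least $\theta$ in every round. By (P1), an arm with $M<\theta$ is therefore never pulled again once it has been passive. If it is pulled continuously, then after a bounded time some other arm has index at least $\eta\Phi>5\theta$, by (P2). Its next miss then ends its pulls, and each pull misses with probability at least $1-h$.

If at least an $\eta$ fraction of rounds are $y$-slack, Lemma 5 and (4) give earnings of at least $\eta^2\Phi/8\ge\Phi/\Gamma$ per round.

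Otherwise, call a pull *ordinary* if its index is at least $y$, its age is at most $N/\eta$, and its arm has $M\ge\theta$. Each arm is pulled at ages above $N/\eta$ with frequency at most $\eta/N$. So at least a $1-2\eta$ fraction of pulls are ordinary. Each arm earns at least $(1-\eta)\theta$ per ordinary pull, by the following cases.

- If all finite values of its index are below $y$, its ordinary pulls follow hits and have credit $M\ge\theta$. Apply Lemma 4(1).
- Otherwise, if it is rising, then $M\ge y$, so $\eta M\ge\theta$. An ordinary pull after a miss has $V(u)\ge y/\gamma(u)\ge\theta$. Combine parts 1 and 2 of Lemma 4 with weights $\eta$ and $1-\eta$.
- Otherwise it is flat with $5V(1)\ge y$, so every credit is at least $y/5$. Lemma 4(3) gives $y/20\ge\theta$ per pull.

In all cases,

$$B\ge\frac{(1-\eta)^2(1-2\eta)\,\Phi}{\gamma(N/\eta)}.$$

Let $N\to\infty$ and then $\eta\to0$ to obtain the first assertion.

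### D.3 Any budget

Put $\Gamma=\gamma(4N)$. Call a round *regular* if all pulled arms have age at most $4N$. At least three quarters of rounds are regular.

**Lemma 7.** *Let $j\le k$ and $\theta>0$. Suppose that in every round, at least $j$ arms have $M\ge\theta$ and index at least $\theta$. Then in all but $O(1)$ rounds, at least $j$ pulled arms have $M\ge\theta/5$ and index at least $\theta$.*

*Proof.* Call an arm *cheap* if $M<\theta/5$. Its finite index values are below $\theta$. If a cheap arm is pulled at a finite index, then the $j$ given arms are all pulled, so at most $k-j$ pulls are cheap. In any other round, each cheap pull follows a hit in the previous round, so the number of cheap pulls does not increase.

An unbroken sequence of hits has finite expected length. So after finite expected time, at most $k-j$ pulls per round are cheap. In each such round, either all pulled arms have index at least $\theta$, or the $j$ given arms are all pulled. Both cases give the conclusion. ∎

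In a regular round, a pull at index at least $v$ has credit at least

$$\min\{M,\ v/(5\Gamma)\}.\tag{5}$$

Indeed, after a hit the credit is $M$, and after a miss the index is at most $5\Gamma V(u)$. For the analysis, order the arms so that $g_1\ge g_2\ge\cdots$.

*Case 1: $g_1+\dots+g_k\ge\Phi/4$.* For each $j\le k$ with $g_j>0$, (P2) lets us apply Lemma 7 to the first $j$ arms with $\theta=g_j$. By (5), the $j$-th largest credit in a regular round is at least $g_j/(5\Gamma)$. The total credit in such a round is at least $\Phi/(20\Gamma)$. Lemma 4(3) gives $B\ge3\Phi/(320\Gamma)$.

*Case 2: $g_1+\dots+g_k<\Phi/4$.* Put $y=\Phi/(2k)$ and $\theta=\Phi/(4k\Gamma)$. Since $\sum p_i=k$, the arms with $c_i\ge y$ have $\sum g_i\ge\Phi/2$. By Lemma 6, in every round those among them with $\gamma(u_i)u_ig_i\ge\theta$ have $\sum g_i>\Phi/4$. There are therefore more than $k$ of them, and by (P2), Lemma 7 applies with $j=k$.

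If at least a quarter of rounds are $y$-slack, Lemma 5 gives earnings of at least $\Phi/64$ per round. Otherwise, at least half of the rounds are regular and not slack. By (5), each pull in these rounds has credit at least $\min\{\theta/5,y/(5\Gamma)\}=\theta/5$. Lemma 4(3) then gives earnings of at least $k\theta/40=\Phi/(160\Gamma)$ per round.

Thus $B\ge\Phi/(160\Gamma)\ge\mathrm{OPT}/(160\Gamma)$ in every case. ∎
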